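# Q-Superlinear Convergence of an SQP Augmented Lagrangian BFGS Algorithm with a Feedback Choice of the Augmentation Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Byrd, Tapia and Zhang proved that their structured augmented Lagrangian BFGS algorithm (SALSA) converges R-superlinearly whenever its iterates and multipliers converge. They left local convergence and Q-superlinear convergence open. We settle both questions under their regularity assumptions, for unit steps and for either the quadratic programming or the least-squares multiplier estimate.

A smooth example shows that their rule for the augmentation parameter does not give Q-superlinear convergence. We add to the rule a computable lower bound, driven by the projected gradients. When the constraint weighting is Lipschitz continuous, the resulting parameter stays bounded and every convergent run is Q-superlinear. No knowledge of the Hessian or of the positive definiteness threshold is needed.

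In this setting, and with either rule, the algorithm converges from any positive definite initial matrix if the starting point is close enough to the solution. With $p\ge2$ degrees of freedom the error after $k$ steps is at most $2^{-(1-o(1))k^2/(4(p-1))}$, and the order $k^2$ is optimal. With one degree of freedom the convergence is doubly exponential.

**Keywords:** SQP methods, BFGS update, augmented Lagrangian, adaptive penalty parameter, Q-superlinear convergence.

**Abbreviated Title:** A Q-Superlinear SQP BFGS Algorithm.

## 1 Introduction

We study quasi-Newton methods for the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1.1}$$

where $f:\mathbf R^n\to\mathbf R$, $h:\mathbf R^n\to\mathbf R^m$ and $1\le m<n$. The number $p=n-m$ counts the degrees of freedom. We write $\ell(x,\lambda)=f(x)+\lambda^Th(x)$ and $g=\nabla f$, and we let $A$ be the $n\times m$ matrix of constraint gradients. Subscripts $k$ and $*$ indicate evaluation at an iterate $x_k$ and at a local solution $x_*$ with multiplier $\lambda_*$. We put $e_k=x_k-x_*$ and $G=\nabla_x^2\ell(x_*,\lambda_*)$.

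A successive quadratic programming (SQP) method obtains its step $s_k$ from

$$\text{minimize } g_k^Ts+\tfrac12 s^TB_ks\quad\text{subject to } h_k+A_k^Ts=0. \tag{1.2}$$

We consider positive definite matrices $B_k$ generated by the BFGS formula

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}. \tag{1.3}$$

**Assumptions**

**A1** The Hessians of $f$ and of the components of $h$ exist and are Lipschitz continuous near $x_*$.

**A2** The columns of $A_*$ are linearly independent.

**A3** $G$ is positive definite on the null space of $A_*^T$.

These assumptions allow $G$ to be indefinite, so a difference of Lagrangian gradients is not always a usable $y_k$. One remedy is to approximate $G+\rho A_*A_*^T$, which is positive definite once $\rho$ exceeds a threshold. Han [7] and Tapia [15] obtained local Q-superlinear convergence in this way. Their results need a good initial matrix and a value of $\rho$ above the threshold, which is unknown. Powell [12] damped the update instead, and proved an R-superlinear rate for convergent runs under boundedness assumptions on the matrices. Reduced Hessian methods approximate only the positive definite part of $G$. They are typically two-step Q-superlinear [11], and the one-step rate can fail [3, 17]. Biegler, Nocedal and Schmid [1] recover it by estimating the missing cross term separately.

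The closest work to ours is that of Byrd, Tapia and Zhang [5]. Their algorithm SALSA uses Tapia's structured update, with $\rho_k$ just large enough to meet a curvature condition along $s_k$. Their main result, Theorem 4.1 of [5], states that if $x_k\to x_*$ and $\lambda_k\to\lambda_*$, then $\|e_k\|^{1/k}\to0$. It assumes nothing about the matrices. They remark that they can prove neither local convergence nor the Q-superlinear rate $\|e_{k+1}\|/\|e_k\|\to0$. Their Corollary 4.1 gives the latter only for an eventually constant parameter above the threshold.

Explicit rates have since been obtained in other settings. Bounds of the form $\exp(-ck\log k)$ are proved for unconstrained BFGS in [8, 14] and for linear equality constraints in [9]. Bounds of the form $\exp(-ck^2)$ or better hold for unconstrained variants that use Hessian-vector products in specially chosen directions; see [10] and its references. None of these results covers nonlinear constraints.

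Our aim is to raise the conclusion of the theorem of [5] from R-superlinear to Q-superlinear without knowing the threshold. We work with unit steps and under two conditions stated in Section 2: C1 on the multiplier estimate and C2 on the weighting of the constraints. Both hold for the implementation in [5]. The results are as follows.

- Under C1 and C2, a feedback choice of $\rho_k$ makes every convergent run Q-superlinear (Theorem 4.1). The original choice does not (Theorem 5.1).
- Under C1, both choices give local convergence from every positive definite $B_0$, in a neighborhood that depends on $B_0$ (Theorem 4.2).
- Under C1 for the original choice, and C1 and C2 for the new one, convergent runs obey the explicit rates stated in the abstract (Theorem 4.3).

Section 2 describes the algorithm and Section 3 the two choices of $\rho_k$. The convergence theory is in Section 4. Section 5 gives two examples, and Section 6 closes with some remarks.

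## 2 The Structured Augmented Lagrangian Update

The following is Algorithm 4.1 of [5] with one addition, the lower bound $\tau_k$ in Step 4.

**Algorithm 2.1** *Choose $x_0$, a symmetric positive definite $B_0$, $\nu>0$ and $\beta_1\in(0,1)$. For $k=0,1,\dots$ do the following.*

**Step 1** Solve (1.2) for $s_k$. Stop if $s_k=0$, and otherwise put $x_{k+1}=x_k+s_k$.

**Step 2** Choose a multiplier estimate $\lambda_{k+1}$ and a matrix $\hat A_{k+1}=A_{k+1}W_{k+1}^{1/2}+O(\|s_k\|)$. The positive definite matrices $W_{k+1}$, their inverses and the constant in the $O$-term are uniformly bounded. Put

$$y_k^\ell=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1}),\qquad a_k=\|\hat A_{k+1}^Ts_k\|^2,\qquad b_k=s_k^Ty_k^\ell .$$

**Step 3** If $b_k<\nu a_k$ and $\sqrt{a_k}<\min\{\beta_1,\|s_k\|\}\|s_k\|$, put $v_k=s_k$. Otherwise put $v_k=\hat A_{k+1}\hat A_{k+1}^Ts_k$. Put

$$\rho_k^0=\begin{cases}0,& b_k\ge\nu a_k,\\ (\max\{|b_k|,\nu a_k\}-b_k)/s_k^Tv_k,&\text{otherwise.}\end{cases}$$

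**Step 4** Choose $\tau_k\ge0$. Put $\rho_k=\max\{\rho_k^0,\tau_k\}$ and $y_k=y_k^\ell+\rho_kv_k$, and apply (1.3).

In [5] the denominator of $\rho_k^0$ is printed as $\|v_k\|^2$. The two agree for the weighting implemented there. In general, $s_k^Tv_k$ is the denominator that enforces condition (3.3) of [5], on which that analysis rests.

A *run* is an infinite, well-defined sequence of iterations. We call it *convergent* if $x_k\to x_*$ and $\lambda_k\to\lambda_*$. The two conditions mentioned in the introduction are these.

**C1** There is a constant $C$ such that, whenever $x_k$ and $x_{k+1}$ lie in a fixed neighborhood of $x_*$,
$$\|\lambda_{k+1}-\lambda_*\|\le C(\|e_k\|+\|e_{k+1}\|+\|B_ks_k\|).$$

**C2** $W_{k+1}=W(x_{k+1})$, where $W$ is positive definite and Lipschitz continuous near $x_*$.

Both multiplier estimates discussed in [5] satisfy C1. For the multiplier of (1.2), this follows from $A_k(\lambda_{k+1}-\lambda_*)=-\nabla_x\ell(x_k,\lambda_*)-B_ks_k$. The least-squares estimate $-(A_{k+1}^TA_{k+1})^{-1}A_{k+1}^Tg_{k+1}$ has error $O(\|e_{k+1}\|)$. Condition C2 covers the unweighted choice $W=I$ and the choice $W=(A^TA)^{-1}$ implemented in [5].

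## 3 Choice of the Augmentation Parameter

### 3.1 Two Rules

Let $\bar g_k$ be the orthogonal projection of $g_k$ onto the null space of $A_k^T$.

**Rule M** (the minimal rule of [5]). Take $\tau_k=0$.

**Rule F** (feedback). Take

$$\tau_k=\Big(\min\big\{\Pi_k,\ \big|\log\|s_k\|\big|\big\}\Big)^{1/3},\qquad \Pi_k=\sum_{j<k}\pi_j,\qquad \pi_j=\min\Big\{1,\frac{\|\bar g_{j+1}\|^2}{y_j^Ts_j}\Big\}. \tag{3.1}$$

Rule F requires no additional function or gradient evaluations. The logarithm is a safeguard, and we shall see that it is eventually inactive.

The rule is built on a dichotomy. If $\Pi_k$ stays bounded, then $\pi_k\to0$, and this alone forces a Q-superlinear rate. If $\Pi_k$ is unbounded, then $\rho_k$ passes the threshold and the update becomes self-correcting. We show that $\Pi_k$ can then grow only like $\log\rho_k$, which is incompatible with $\Pi_k=\rho_k^3$. The idea of increasing a gain by accumulated squared errors, with a dichotomy of this kind, comes from adaptive control; see Willems and Byrnes [16].

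### 3.2 Positive Curvature Near the Solution

Put $\sigma_k=\|e_k\|+\|e_{k+1}\|+\|\lambda_{k+1}-\lambda_*\|$. The next lemma is essentially contained in Theorems 3.1 and 3.2 and Lemma 4.3 of [5].

**Lemma 3.1** *Assume A1–A3. There are $\mu,\bar\rho>0$ such that, if $\sigma_k$ is small enough, then for any $\tau_k\ge0$*

$$v_k=\hat A_{k+1}\hat A_{k+1}^Ts_k,\qquad \rho_k^0\le\bar\rho,\qquad y_k^Ts_k\ge\mu\|s_k\|^2 .$$

**Proof:** We have $y_k^\ell=Gs_k+O(\sigma_k\|s_k\|)$ and $a_k\ge c\|A_*^Ts_k\|^2-O(\sigma_k\|s_k\|^2)$ for some $c>0$. Since $G+\rho A_*A_*^T$ is positive definite for large $\rho$, there are $\hat\rho,\hat\mu>0$ with
$$b_k+\hat\rho a_k\ge\hat\mu\|s_k\|^2$$
for small $\sigma_k$.

If $b_k<\nu a_k$, this gives $a_k\ge\hat\mu\|s_k\|^2/(\nu+\hat\rho)>\|s_k\|^4$. Hence the choice $v_k=s_k$ is not made, and $s_k^Tv_k=a_k$. From $-\hat\rho a_k\le b_k<\nu a_k$ we get $\rho_k^0\le2\hat\rho+\nu$.

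In every case $y_k^Ts_k\ge\max\{b_k,\nu a_k\}$, so $(1+\hat\rho/\nu)y_k^Ts_k\ge\hat\mu\|s_k\|^2$. □

## 4 Convergence Rate

We prove three theorems about Algorithm 2.1.

**Theorem 4.1** *Assume A1–A3, C1 and C2, and use Rule F. In every convergent run $\{\rho_k\}$ is bounded and*

$$\sum_{k}\Big(\frac{\|e_{k+1}\|}{\|e_k\|}\Big)^2<\infty .$$

*In particular, $x_k\to x_*$ Q-superlinearly.*

**Theorem 4.2** *Assume A1–A3 and C1, and use either rule. For every positive definite $B_0$ there is $\epsilon>0$ such that, if $\|e_0\|\le\epsilon$, the algorithm either stops at $x_*$ or generates a convergent run.*

**Theorem 4.3** *Assume A1–A3 and C1. Use Rule M, or assume C2 and use Rule F. In every convergent run the following hold.*

*(i) If $p\ge2$, then $\|e_k\|\le 2^{-(1-o(1))k^2/(4(p-1))}$.*

*(ii) If $p=1$, then $\|e_{k+3}\|\le\|e_k\|^{7/5}$ for all large $k$.*

Lemmas 4.1–4.4 are common to the three proofs. The letter $C$ denotes positive constants that may change from line to line. They are independent of the run through the proof of Theorem 4.2, and may depend on it afterwards.

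### 4.1 Estimates for One Iteration

By A2 and A3 there are matrices $Z\in\mathbf R^{n\times p}$ and $V\in\mathbf R^{n\times m}$ with

$$A_*^TZ=0,\qquad Z^TGZ=I,\qquad A_*^TV=I,\qquad Z^TGV=0.$$

We substitute $x=x_*+Zu+Vw$ and transform all vectors and matrices accordingly. The forms of (1.2) and (1.3) are preserved. The original norm enters the algorithm only through Step 3, which Lemma 3.1 has dealt with, and through $\|\bar g_k\|$ and $\|s_k\|$ in (3.1). Those two norms will be needed only up to constant factors. We may therefore use the Euclidean norm of the new variables, in which

$$e_k=(u_k,w_k),\qquad A_*=\begin{pmatrix}0\\ I\end{pmatrix},\qquad G=\begin{pmatrix}I&0\\0&\Gamma\end{pmatrix}.$$

We write $s_k=(s_k^u,s_k^w)$. Near $x_*$, let $Z_k$ be the basis of the null space of $A_k^T$ whose upper block is $I$. Then $[Z_k\ A_k]=I+O(\|e_k\|)$. Since $Z_k^Tg_k=Z_k^T\nabla_x\ell(x_k,\lambda_*)$,

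$$Z_k^Tg_k=u_k+O(\|e_k\|^2),\qquad h_k=w_k+O(\|e_k\|^2). \tag{4.1}$$

Thus $\|e_k\|$ and $\|\bar g_k\|+\|h_k\|$ are within constant factors of each other. The step satisfies

$$Z_k^TB_ks_k=-Z_k^Tg_k,\qquad A_k^Ts_k=-h_k. \tag{4.2}$$

We use the measure of Byrd and Nocedal [4] and its decrement,

$$\psi(B)=\operatorname{trace}B-\log\det B,\qquad D(B,s)=\frac{\|Bs\|^2}{s^TBs}-\log\frac{s^TBs}{\|s\|^2}-1.$$

**Lemma 4.1** *Let $B$ be positive definite, let $y^Ts>0$, and let $B_+$ be the BFGS update of $B$. Then $D=D(B,s)\ge0$ and*

$$\psi(B_+)\le\psi(B)-D+\|y-s\|^2/y^Ts, \tag{4.3}$$

$$\|Bs\|\le2(1+D)\|s\|,\qquad s^TBs\ge e^{-1-D}\|s\|^2,\qquad\|(B-I)s\|^2\le4D(1+D)\|s\|^2, \tag{4.4}$$

$$\psi(B)>0,\qquad\|B\|\le2\psi(B),\qquad\|B^{-1}\|\le e^{\psi(B)},\qquad D\le3\psi(B). \tag{4.5}$$

**Proof:** Let $\zeta=y^Ts/\|s\|^2$. Since $\det B_+=(y^Ts/s^TBs)\det B$,

$$\psi(B_+)=\psi(B)-D+\frac{\|y-s\|^2}{y^Ts}+1-\frac1\zeta-\log\zeta .$$

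As $1-1/\zeta\le\log\zeta$, this gives (4.3).

Put $q=s^TBs/\|s\|^2$ and $\bar q=\|Bs\|^2/s^TBs$, so that $\bar q\ge q$. Then $D=(\bar q-q)+(q-1-\log q)\ge0$. Also $D\ge\bar q/2-1$ and $D\ge-\log q-1$, which give the first two bounds in (4.4). The third follows from

$$\|(B-I)s\|^2/\|s\|^2=q(\bar q-q)+(q-1)^2,\qquad (q-1)^2\le2\max\{1,q\}(q-1-\log q).$$

Finally, (4.5) follows by applying $\lambda-\log\lambda\ge\max\{1,\lambda/2,-\log\lambda\}$ to the eigenvalues of $B$, and from $D\le\|B\|+\log\|B^{-1}\|$. □

Write $\psi_k=\psi(B_k)$ and $D_k=D(B_k,s_k)$, and put

$$t_k=\|h_k\|/\|s_k\|,\qquad \omega_k=\sigma_k+(1+\rho_k)(t_k+\|s_k\|).$$

The first part of the next lemma parallels Lemmas 4.1 and 4.2 of [5].

**Lemma 4.2** *There is $\bar\sigma>0$ with the following properties. If $\|e_k\|\le\bar\sigma$, then $s_k=0$ only if $e_k=0$, and for $s_k\ne0$*

$$\|e_k\|\le C(1+D_k)\|s_k\|,\qquad\|s_k\|\le Ce^{2D_k}\|e_k\|, \tag{4.6}$$

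$$\|e_{k+1}\|\le C\big(\|Z_k^T(B_k-I)s_k\|+\|e_k\|^2\big)\le C\big(\sqrt{D_k}+\|e_k\|\big)e^{D_k}\|s_k\|. \tag{4.7}$$

*If also $\sigma_k\le\bar\sigma$, then Lemma 3.1 applies, $t_k\le C$, and*

$$\|h_{k+1}\|\le C\|s_k\|^2,\qquad \|s_k^w\|+\|y_k-s_k\|\le C\omega_k\|s_k\|, \tag{4.8}$$

$$\psi_{k+1}\le\psi_k-D_k+C_1\omega_k^2. \tag{4.9}$$

**Proof:** By (4.1) and (4.2), $\|e_k\|\le C(\|B_ks_k\|+\|s_k\|)$. This gives the first assertion and the first bound in (4.6).

Write $s_k=Z_k\zeta+A_k\zeta'$, where $\|\zeta\|\le C\|s_k\|$ and $\|\zeta'\|\le C\|h_k\|$. Then

$$s_k^TB_ks_k=-\zeta^TZ_k^Tg_k+\zeta'^TA_k^TB_ks_k\le C(1+D_k)\|e_k\|\|s_k\|,$$

and (4.4) yields the second bound in (4.6). Next, (4.1) and (4.2) give

$$Z_k^Te_{k+1}=Z_k^T(I-B_k)s_k+O(\|e_k\|^2),\qquad A_k^Te_{k+1}=O(\|e_k\|^2).$$

Together with (4.4) and (4.6), these prove (4.7).

The bounds on $t_k$ and $h_{k+1}$ follow from $A_k^Ts_k=-h_k$. The same equation gives $s_k^w=-h_k+O(\sigma_k\|s_k\|)$ and $\hat A_{k+1}^Ts_k=O(\|h_k\|+\|s_k\|^2)$. Since

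$$y_k-s_k=\big(0,(\Gamma-I)s_k^w\big)+\rho_k\hat A_{k+1}\hat A_{k+1}^Ts_k+O(\sigma_k\|s_k\|),$$

we obtain (4.8). Then (4.9) follows from (4.3) and Lemma 3.1. □

We shall twice use the elementary bound

$$\sqrt D+\sigma\le2\theta e^{D/\theta^2}\qquad(D\ge0,\ \ 0\le\sigma\le\theta,\ \ \theta>0). \tag{4.10}$$

### 4.2 Local Convergence

Put $\alpha_k=-\log\|s_k\|$ and $\xi_k=-\log\|e_k\|$. Under either rule, $\rho_k\le C\alpha_k^{1/3}$ and $\omega_k^2\le C\alpha_k^{2/3}$ when $\sigma_k$ is small.

An iteration with a large value of $t_k$ can increase $\psi$. As observed in [5], such an iteration occurs only after a large reduction of the step length. The next lemma shows that the reduction outweighs the increase by any prescribed factor.

**Lemma 4.3** *For each $L\ge1$ there are $\bar\sigma_L\in(0,\bar\sigma]$ and $K_L$ such that, if $\sigma_j\le\bar\sigma_L$ for $i\le j\le k$, then*

$$\alpha_k\ge\tfrac12\alpha_i-K_L\psi_i+L\Big(k-i+\psi_{k+1}+\sum_{j=i}^kD_j\Big). \tag{4.11}$$

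**Proof:** Let $i<j\le k$. By (4.6) and (4.7),

$$\|s_j\|\le C\big(\sqrt{D_{j-1}}+\bar\sigma_L\big)e^{2D_j+D_{j-1}}\|s_{j-1}\|.$$

Choose $\theta$ with $2C\theta\le e^{-L-1}$, and require $\bar\sigma_L\le\theta$. With $K=2+\theta^{-2}$, (4.10) gives

$$\alpha_j-\alpha_{j-1}\ge L+1-K(D_{j-1}+D_j). \tag{4.12}$$

Put $K_L=2K+L$. We claim that, for $\bar\sigma_L$ small enough,

$$\alpha_j-\alpha_{j-1}\ge L-K(D_{j-1}+D_j)+K_LC_1\omega_j^2. \tag{4.13}$$

*Case 1:* $t_j\le\|s_j\|^{1/3}$. Then $\omega_j\le\sigma_j+C\alpha_j^{1/3}\|s_j\|^{1/3}$. Hence $K_LC_1\omega_j^2\le1$ for small $\bar\sigma_L$, and (4.12) gives (4.13).

*Case 2:* $t_j>\|s_j\|^{1/3}$. Then $\|s_j\|^{4/3}<\|h_j\|\le C\|s_{j-1}\|^2$, so $\alpha_j-\alpha_{j-1}\ge\alpha_j/3-C$. The right side of (4.13) is at most $L+CK_L\alpha_j^{2/3}$, and $\alpha_j\ge-\log\bar\sigma_L$. So (4.13) holds for small $\bar\sigma_L$.

Sum (4.13) over $i<j\le k$. By (4.9),

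$$C_1\sum_{j=i+1}^k\omega_j^2\ge\psi_{k+1}+\sum_{j=i}^kD_j-\psi_i-C_1\omega_i^2 .$$

Finally, $K_LC_1\omega_i^2\le\alpha_i/2$ for small $\bar\sigma_L$. Combining these facts gives (4.11). □

**Lemma 4.4** *In a convergent run, $k+D_k=o(\alpha_k)$ and $\xi_k=(1+o(1))\alpha_k$. If C1 holds, then also $\sigma_k\le\|s_k\|^{1-o(1)}$.*

**Proof:** For each $L$, Lemma 4.3 applies from some index onward and gives $\alpha_k\ge L(k+D_k)-C_L$. This proves the first claim, and (4.6) then gives the second. By C1, (4.4) and (4.6), $\sigma_k\le C(1+D_k)\|s_k\|$, which proves the third. □

The first two claims do not use C1, and they contain Theorem 4.1 of [5].

**Proof of Theorem 4.2:** Take $L=9$. If $\|e_j\|\le\bar\sigma$, then (4.4)–(4.6) give

$$\|e_j\|+\|e_{j+1}\|+\|B_js_j\|\le Ce^{3D_j}\|e_j\|\le Ce^{9\psi_j}\|e_j\|.$$

By C1, it follows that $\sigma_j\le Ce^{9\psi_j}\|e_j\|$ whenever $e^{9\psi_j}\|e_j\|$ is small enough. In particular, $\sigma_0$ and $\|s_0\|$ tend to zero with $\|e_0\|$.

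Suppose $\sigma_j\le\bar\sigma_9$ for $0\le j\le k$. Then $B_{k+1}$ is positive definite and $s_{k+1}$ is defined. If $s_{k+1}=0$, then $x_{k+1}=x_*$. Otherwise, $\|e_{k+1}\|\le Ce^{D_k}\|s_k\|$ and (4.11) give

$$e^{9\psi_{k+1}}\|e_{k+1}\|\le Ce^{9\psi_{k+1}+D_k-\alpha_k}\le Ce^{K_9\psi_0}\|s_0\|^{1/2}e^{-9k}.$$

If $\|e_0\|$ is small enough, depending on $\psi_0$ but not on $k$, we conclude that $\sigma_{k+1}\le\bar\sigma_9e^{-9k}$. The theorem follows by induction. □

### 4.3 Q-Superlinear Convergence

We now prove the main result: under A1–A3, C1, C2 and Rule F, a convergent run has bounded $\rho_k$ and square-summable error ratios.

**Proof of Theorem 4.1:** We first show that $\Pi_k$ is bounded. Suppose instead that $\Pi_k\to\infty$.

By Lemma 4.4, $\Pi_k\le k=o(\alpha_k)$, so the logarithm in (3.1) is eventually inactive. Also $\rho_k^0\le\bar\rho$ for large $k$. Hence $\rho_k=\Pi_k^{1/3}\le k$ for large $k$, and $\rho_k$ is eventually nondecreasing and tends to infinity. Put

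$$H_k=\begin{pmatrix}I&0\\0&\Gamma+\rho_kW(x_*)\end{pmatrix}.$$

By C2, $\|y_k-H_ks_k\|\le Ck\sigma_k\|s_k\|$. Lemma 4.4 therefore gives an index $k_0$ such that, for $k\ge k_0$,

$$I\preceq H_k\preceq H_{k+1},\qquad k\sigma_k\le\|s_k\|^{3/4},\qquad\|y_k-H_ks_k\|\le\|s_k\|^{3/2},\qquad y_k^Ts_k\ge\tfrac12s_k^TH_ks_k. \tag{4.14}$$

It also gives $\sum\|s_k\|<\infty$. Define

$$\Psi_k=\operatorname{trace}(H_k^{-1}B_k)-\log\det B_k,\qquad \tilde D_k=D\big(H_k^{-1/2}B_kH_k^{-1/2},\,H_k^{1/2}s_k\big).$$

Apply (4.3) to $H_k^{-1/2}B_kH_k^{-1/2}$, $H_k^{1/2}s_k$ and $H_k^{-1/2}y_k$, and cancel $\log\det H_k$ from both sides. Since $H_{k+1}^{-1}\preceq H_k^{-1}$,

$$\Psi_{k+1}\le\operatorname{trace}(H_k^{-1}B_{k+1})-\log\det B_{k+1}\le\Psi_k-\tilde D_k+2\|s_k\|.$$

On the other hand, $\psi>0$ implies $\Psi_k\ge-\log\det H_k\ge-m\log\rho_k-C$. Thus

$$\sum_{j=k_0}^{k-1}\tilde D_j\le C+m\log\rho_k. \tag{4.15}$$

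Next we compare $\pi_k$ with $\tilde D_k$. The lower block of $Z_k$ is $O(\|e_k\|)$. Hence

$$Z_k^T(H_k-I)=O(\rho_k\|e_k\|),\qquad Z_k^TH_kZ_k=I+O(\rho_k\|e_k\|^2).$$

By (4.7) and (4.14),

$$\|\bar g_{k+1}\|\le C\|e_{k+1}\|\le C\big(\|H_k^{-1/2}(B_k-H_k)s_k\|+\|s_k\|^{3/2}\big).$$

If $\tilde D_k\le1$, then (4.4) and (4.14) give

$$\|H_k^{-1/2}(B_k-H_k)s_k\|^2\le8\tilde D_k\,s_k^TH_ks_k\le16\tilde D_k\,y_k^Ts_k,$$

and so $\pi_k\le C(\tilde D_k+\|s_k\|)$. The same bound is trivial if $\tilde D_k>1$, because $\pi_k\le1$. Summing and using (4.15), we find

$$\rho_k^3=\Pi_k\le C+C\log\rho_k .$$

This contradicts $\rho_k\to\infty$.

Hence $\sum\pi_k<\infty$, and $\rho_k$ is bounded. It follows that $y_k^Ts_k\le C\|s_k\|^2$ and that $\|\bar g_{k+1}\|^2\le C\pi_k\|s_k\|^2$ for large $k$. By (4.1) and (4.8),

$$\|e_{k+1}\|^2\le C\big(\pi_k+\|s_k\|^2\big)\|s_k\|^2 .$$

Therefore $\|e_{k+1}\|=o(\|s_k\|)$ and $\|s_k\|/\|e_k\|\to1$, and the ratios $\|e_{k+1}\|/\|e_k\|$ are square summable. □

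The proof does not assert that $\rho_k$ ends above the threshold. The conclusion holds whether or not it does.

### 4.4 The Explicit Rate

Fix a convergent run as in Theorem 4.3. Then $\rho_k$ is bounded, by Lemma 3.1 or Theorem 4.1, and nothing else about the rule will be used. Discarding finitely many iterations, we assume that $\sigma_k\le\bar\sigma$ for all $k$.

Fix $\eta\in(0,\frac12)$, and call $j$ a *jump* if $t_j>\|s_j\|^\eta$. Let $N_k$ be one plus the number of jumps $j\le k$, and let $r_j=\|e_{j+1}\|/\|e_j\|$. Note that $N_k\le k+2=o(\xi_k)$.

**Lemma 4.5** *For every $\theta>0$,*

$$\psi_k+\psi_{k+1}+\sum_{j\le k}(\log r_j)_+\le CN_k,\qquad\#\{j\le k:r_j>\theta\}\le C_\theta N_k. \tag{4.16}$$

*Along the jumps,*

$$\xi_j\ge\Big(\frac2{1+\eta}-o(1)\Big)\xi_{j-1}. \tag{4.17}$$

*Moreover, $N_k=O(\log\xi_k)$.*

**Proof:** At a jump, $\omega_j\le C$. At every other index, $\omega_j\le C\|s_j\|^\eta$ by Lemma 4.4, and this bound is summable. So (4.9) gives $\psi_{k+1}+\sum_{j\le k}D_j\le CN_k$. By (4.6), (4.7) and (4.10), for each $\theta$ there is $K$ such that $r_j\le\frac\theta2e^{KD_j}$ for all large $j$. These two facts prove (4.16).

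At a jump, $\|s_j\|^{1+\eta}\le\|h_j\|\le C\|s_{j-1}\|^2$. With Lemma 4.4 this gives (4.17).

The last claim is trivial if there are finitely many jumps. Otherwise, list them as $j_1<j_2<\cdots$. For $j_l\le k<j_{l+1}$, (4.16) gives
$$\xi_k\ge\xi_{j_l}-CN_{j_l}=(1-o(1))\xi_{j_l}.$$
By (4.17), $\xi_{j_{l+1}}\ge\frac54\xi_{j_l}$ for large $l$. Hence $l=O(\log\xi_{j_l})$, and the claim follows. □

Between jumps the method behaves like BFGS on a quadratic in $p$ variables, whose inverse error obeys a classical projection formula (cf. [2]). Let $M_j$ be the leading $p\times p$ block of $B_j$, and put

$$E_j=M_j^{-1}-I,\qquad z_j=s_j^u/\|s_j^u\|,\qquad P_j=I-z_jz_j^T.$$

**Lemma 4.6** *There are numbers $\delta_j=\|s_j\|^{\eta-o(1)}$ such that, for every large $j$ that is not a jump, $s_j^u\neq0$ and*

$$\|E_{j+1}-P_jE_jP_j\|\le\delta_j,\qquad\|u_{j+1}+E_ju_j\|+\|w_j\|+\|w_{j+1}\|\le\delta_j\|e_j\|. \tag{4.18}$$

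**Proof:** By (4.5) and (4.16), the matrices $B_j$, $B_{j+1}$, $M_j$, $M_{j+1}$ and their inverses have norm at most $e^{CN_j}=\|s_j\|^{-o(1)}$. Also $\|e_j\|=\|s_j\|^{1+o(1)}$.

By (4.8), both $s_j$ and $y_j$ are within $C\|s_j\|^{1+\eta}$ of $(s_j^u,0)$. Replacing both by this vector in (1.3) therefore changes $B_{j+1}$ by at most $\|s_j\|^{\eta-o(1)}$. The matrix so obtained has leading block

$$\bar M=M_j-\frac{M_jz_jz_j^TM_j}{z_j^TM_jz_j}+z_jz_j^T,\qquad\text{with}\qquad \bar M^{-1}=I+P_jE_jP_j .$$

The first bound follows from $M_{j+1}^{-1}-\bar M^{-1}=M_{j+1}^{-1}(\bar M-M_{j+1})\bar M^{-1}$.

By (4.1), (4.2) and (4.8), each of $M_js_j^u+u_j$, $w_j$ and $s_j^w$ has norm at most $\|s_j\|^{1+\eta-o(1)}$. The second bound follows, because $u_{j+1}+E_ju_j=M_j^{-1}(M_js_j^u+u_j)$ and $w_{j+1}=w_j+s_j^w$. □

To count the slow iterations we use a potential that depends on a scale $\epsilon>0$. For a real symmetric $p\times p$ matrix $E$ with eigenvalues $\mu_l$, and with $\mathrm i=\sqrt{-1}$, put

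$$R(E)=(I+\mathrm iE/\epsilon)^{-1},\qquad\Phi(E)=\log|\det(I+\mathrm iE/\epsilon)|=\tfrac12\sum_l\log(1+\mu_l^2/\epsilon^2).$$

Then $\|R(E)\|\le1$, $\|R(E)E\|\le\epsilon$ and $\Phi\ge0$. By Weyl's inequality, $\Phi$ is Lipschitz continuous with constant $p/(2\epsilon)$.

**Lemma 4.7** *Let $z,z'$ be real unit vectors, and let $P=I-zz^T$ and $P'=I-z'z'^T$. Then*

$$\Phi(P'PEPP')\le\Phi(E)+\log\min\big\{1,\ \tfrac14+4\|R(E)z'\|\big\}.$$

**Proof:** Let $R=R(E)$ and $\phi=z^TRz$. Then $\operatorname{Re}\phi>0$ and $|\phi|\le1$. In an orthonormal basis that begins with $z$, Cramer's rule and the Schur complement formula give

$$\Phi(PEP)=\Phi(E)+\log|\phi|,\qquad R(PEP)=zz^T+R-Rzz^TR/\phi .$$

A second application gives $\Phi(P'PEPP')=\Phi(E)+\log|\phi\phi'|$, where $\phi'=z'^TR(PEP)z'$ and $|\phi'|\le1$.

Put $c=z^Tz'$ and $b=\|Rz'\|\le1$. Since $R^T=R$,

$$|\phi\phi'|=\big|\phi c^2+\phi\,z'^TRz'-(z^TRz')^2\big|\le|\phi|c^2+2b.$$

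Writing $z=cz'+z''$ with $\|z''\|^2=1-c^2$ shows that $|\phi|\le1-c^2+2b$. Hence $|\phi\phi'|\le c^2(1-c^2)+4b\le\frac14+4b$. □

**Lemma 4.8** *Let $p\ge2$ and $0<c<\log2/(2(p-1))$. There is $K$ such that, whenever $i\le k$ and $(i,k]$ contains no jump,*

$$\xi_k\ge\xi_i+c(k-i)^2-KN_i^2 .$$

**Proof:** Put $d=k-i$ and $N=N_i=N_k$. Choose $\theta>0$ so small that $\kappa=-\frac12\log(\frac14+24\theta)$ is positive and
$$\frac{\kappa(1-3\theta)^2}{2(p-1)}\ge c.$$
This is possible because $\kappa\to\log2$ as $\theta\to0$.

Let $K_0$ be a large constant. If $d\le K_0N$, the claim follows from (4.16). So assume $d>K_0N$. Put $i'=i+\lceil\theta d\rceil+1$ and $J=\{i',\dots,k-1\}$, so that $|J|\ge(1-2\theta)d$. Every $j\in[i'-1,k]$ is at least $\theta d$ and is not a jump. Since $\alpha_j/j\to\infty$, for $K_0$ large (4.18) holds at all these indices with $\delta_j\le\delta:=e^{-3d}$.

Fix $\zeta\in[0,d]$ and take $\epsilon=\theta e^{-\zeta}$. For $K_0$ large, $d\delta\le\epsilon$. Call $j\in J$ *slow* if $r_j\ge e^{-\zeta}$ and $r_{j+1}\le\theta$. For a slow $j$, (4.18) and $s_{j+1}^u=u_{j+2}-u_{j+1}$ give

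$$\|s_{j+1}^u\|\ge(1-\delta-\theta)\|e_{j+1}\|\ge\tfrac12\|e_{j+1}\|,$$

$$\|R(E_j)s_{j+1}^u\|\le\|u_{j+2}\|+\|R(E_j)E_ju_j\|+\delta\|e_j\|\le\theta\|e_{j+1}\|+2\epsilon\|e_j\|\le3\theta\|e_{j+1}\|.$$

Hence $\|R(E_j)z_{j+1}\|\le6\theta$. For every $j\in J$, the matrix $E_{j+2}$ is within $2\delta$ of $P_{j+1}P_jE_jP_jP_{j+1}$. By Lemma 4.7,

$$\Phi(E_{j+2})\le\Phi(E_j)+\frac{p\delta}{\epsilon}-\begin{cases}2\kappa,&j\text{ slow},\\0,&\text{otherwise.}\end{cases}$$

Summing over $J$ shows that the number of slow indices is at most $(\Phi(E_{i'})+\Phi(E_{i'+1})+p)/(2\kappa)$.

Each of $E_{i'}$ and $E_{i'+1}$ is within $\delta$ of a symmetric matrix of rank at most $p-1$ and norm at most $e^{CN}$. So each has $\Phi\le(p-1)\zeta+C_\theta N$. By (4.16), at most $C_\theta N$ indices $j\in J$ have $r_{j+1}>\theta$. Therefore

$$\#\{j\in J:r_j\ge e^{-\zeta}\}\le(p-1)\zeta/\kappa+C_\theta N\qquad(0\le\zeta\le d).$$

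Take $K_0$ so large that $C_\theta N\le\theta d$. Since $\kappa<1$,

$$\sum_{j\in J}(-\log r_j)_+\ge\int_0^d\#\{j\in J:r_j<e^{-\zeta}\}\,d\zeta\ge\int_0^d\Big((1-3\theta)d-\frac{(p-1)\zeta}{\kappa}\Big)_+d\zeta\ge cd^2 .$$

As $\xi_k-\xi_i=-\sum_{j=i}^{k-1}\log r_j$, (4.16) now gives $\xi_k-\xi_i\ge cd^2-CN$. □

**Proof of Theorem 4.3:** (i) Let $c$ be as in Lemma 4.8, and let $1<\Theta<2/(1+\eta)$. If there are finitely many jumps, the lemma gives $\liminf\xi_k/k^2\ge c$.

Otherwise put $X_l=\xi_{j_l}$ and $d_l=j_{l+1}-j_l$. By Lemma 4.5, $N_{j_l}^2=o(X_l)$. Hence

$$\xi_k\ge(1-o(1))X_l+c(k-j_l)^2\qquad(j_l\le k<j_{l+1}). \tag{4.19}$$

Take $k=j_{l+1}-1$ and apply (4.17). Since $X_l\to\infty$ and $\Theta<2/(1+\eta)$, we obtain for large $l$

$$X_{l+1}\ge\Theta(X_l+cd_l^2)\ge\Big(\sqrt{X_l}+\sqrt{(\Theta-1)c}\;d_l\Big)^2 .$$

The second inequality is that of Cauchy and Schwarz. Summing the square roots gives $X_l\ge((\Theta-1)c-o(1))j_l^2$.

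Now (4.19), together with $\Theta-1<1$ and $j_l^2+(k-j_l)^2\ge k^2/2$, gives $\liminf\xi_k/k^2\ge(\Theta-1)c/2$. This bound holds in both cases. Letting $\eta\to0$, $\Theta\to2$ and $c\to\log2/(2(p-1))$ proves (i).

(ii) Take $\eta=\sqrt2-1$, so that $1+\eta=2/(1+\eta)=\sqrt2$. By (4.16), $\xi_{j+1}\ge(1-o(1))\xi_j$ for all $j$. If $k+1$ or $k+2$ is a jump, then (4.17) gives $\xi_{k+3}\ge(\sqrt2-o(1))\xi_k$.

If neither is a jump, then $P_{k+1}=0$ because $p=1$. By (4.18), $\|E_{k+2}\|\le\delta_{k+1}$ and $\|e_{k+3}\|\le(\delta_{k+1}+\delta_{k+2})\|e_{k+2}\|$. Again $\xi_{k+3}\ge(\sqrt2-o(1))\xi_k$. Since $\sqrt2>7/5$, (ii) follows. □

## 5 Examples

### 5.1 The Minimal Rule Is Not Q-Superlinear

**Theorem 5.1** *Let $\nu\le1$, and let $\hat A_k=A_kW(x_k)^{1/2}$ with $W=I$ or $W=(A^TA)^{-1}$. There is a $C^\infty$ problem with $n=2$ and $m=1$, satisfying A1–A3, on which Rule M has a convergent run with*

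$$\limsup_{k\to\infty}\|e_{k+1}\|/\|e_k\|\ge\tfrac14 .$$

*This holds for both multiplier estimates of Section 2. In this run $\rho_k=0$ for all $k$, and $\{B_k^{-1}\}$ is unbounded.*

**Proof:** With $x=(u,w)$, we construct

$$f=\tfrac12(u^2-w^2)+\sum_{l\ge0}\gamma_l(u-U_l)\chi_l(x),\qquad h=w-\sum_{l\ge0}\delta_l\chi_l(x).$$

Here $\chi_l$ is smooth, equals one near $(U_l,0)$, and is supported in the disk of radius $|U_l|/2$ about that point. The disks will be disjoint, and the only iterate in the $l$-th disk will be $x_{3l+1}=(U_l,0)$. Thus $\hat A_k=A_k=(0,1)^T$ and $y_k^\ell=g_{k+1}-g_k$, whatever the multipliers are.

For $k=3l$ we maintain the conditions

$$x_k=(u_k,0)\ne0,\qquad\beta:=(B_k)_{11}\in(\tfrac43,2),\qquad c:=\det B_k/\beta\le1 .$$

They hold for $x_0=(1,0)$ and $B_0=\operatorname{diag}(\frac32,1)$. We describe one cycle of three steps and drop the index $l$. All limits are taken as $\gamma\to0$, $\gamma\neq0$, with $x_k$ and $B_k$ fixed.

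*First step.* We have $x_{k+1}=(U,0)$ with $U=(1-1/\beta)u_k$. Hence

$$\tfrac14<\|x_{k+1}\|/\|x_k\|<\tfrac12 . \tag{5.1}$$

At this point $g_{k+1}=(U+\gamma,0)$ and $h_{k+1}=-\delta$. The update gives $B_{k+1}=\operatorname{diag}(\beta',c)$, where $\beta'=1-\beta\gamma/u_k$.

*Second step.* Solving (1.2) gives $x_{k+2}=(-\gamma\beta/\beta',\delta)$. Choose $\delta=-\gamma\beta/(2\beta')$, so that $x_{k+2}=\delta(2,1)$ and $\gamma=-2\delta/\beta+O(\delta^2)$. Then

$$s_{k+1}=(2\delta-U,\delta),\qquad y_{k+1}=(2\delta-U-\gamma,-\delta).$$

The update is a smooth function of its arguments, so $B=B_{k+2}$ equals $\operatorname{diag}(1,c)+O(\delta)$. The equation $Bs_{k+1}=y_{k+1}$ then yields

$$B_{11}=1+\gamma/U+O(\delta^2),\qquad B_{12}=(1+c)\delta/U+O(\delta^2).$$

*Third step.* Now $x_{k+3}=(u_{k+3},0)$, where

$$u_{k+3}=\delta\,\frac{2(B_{11}-1)+B_{12}}{B_{11}}=\Big(1+c-\frac4\beta\Big)\frac{\delta^2}{U}+O(\delta^3).$$

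This is nonzero for small $\delta$, because $1+c\le2<4/\beta$. Since $s_{k+2}=-\delta(2,1)+O(\delta^2)$ and $y_{k+2}=-\delta(2,-1)+O(\delta^2)$,

$$B_{k+3}\to\begin{pmatrix}1&0\\0&c\end{pmatrix}-\frac1{4+c}\begin{pmatrix}4&2c\\2c&c^2\end{pmatrix}+\frac13\begin{pmatrix}4&-2\\-2&1\end{pmatrix}.$$

The limit has leading entry $\frac43+\frac c{4+c}\in(\frac43,2)$, determinant $3c/(4+c)$, and trace less than $4$. So for small $\gamma$ the conditions are restored, with the new value of $c$ at most $\frac34c$.

For small $\gamma$, the test $b_j\ge\nu a_j$ is met at all three steps. Indeed, $a_k=0<b_k$, while $a_{k+1}=a_{k+2}=\delta^2$, $b_{k+1}\to U^2$ and $b_{k+2}/\delta^2\to3$. This justifies the use of $y_j=y_j^\ell$ above.

We also take $\gamma_l$ so small that $\|x_{k+3}\|<\|x_{k+2}\|<|U|/4$, that $\|B_{k+1}\|,\|B_{k+2}\|\le2$, and that the $l$-th terms of both series have $C^l$ norm at most $2^{-l}$. By (5.1), the disks then have the required separation.

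The series define $C^\infty$ functions, and all derivatives of their sums vanish at the origin. Thus $x_*=0$, $\lambda_*=0$, $A_*=(0,1)^T$ and $G=\operatorname{diag}(1,-1)$, so A1–A3 hold. We have $x_k\to0$ with $B_k$ bounded, so both multiplier estimates tend to zero. Finally, (5.1) holds for every $k=3l$, and $\det B_{3l}\to0$. □

Because $\rho_k=0$ throughout, replacing $\rho_k^0$ by its running maximum would not repair the rate. Earlier examples of one-step failure, for reduced Hessian methods, are due to Byrd [3] and Yuan [17].

### 5.2 The Order $k^2$ Cannot Be Improved

The next example is the two-variable quadratic on which Powell [13] studied BFGS with unit steps.

**Proposition 5.2** *Let $p\ge2$, $f=\frac12\|x\|^2$, $h(u,w)=w$ and $\hat A_k=A_k$. Under either rule, and with either multiplier estimate, there is a convergent run with $\|e_k\|=2^{-(1+o(1))k^2/2}$.*

**Proof:** It suffices to treat $p=2$, since additional coordinates can be kept at zero. Take $w_0=0$ and $B_0=\operatorname{diag}(M_0,I)$. Then $v_k=0$ and $y_k=s_k$ for all $k$, and the relations $E_{k+1}=P_kE_kP_k$ and $u_{k+1}=-E_ku_k$ hold exactly.

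Choose $E_0=\epsilon_0n_0n_0^T$ with $\epsilon_0>0$ and $\|n_0\|=1$. Then $E_k=\epsilon_kn_kn_k^T$, where the unit vector $n_{k+1}$ is orthogonal to $s_k^u$, and $u_{k+1}$ is parallel to $n_k$. Let $T_k$ be the tangent of the acute angle between $s_k^u$ and the line orthogonal to $n_k$. Any value $T_0\in(0,\infty)$ is attained by a suitable $u_0$. From $s_{k+1}^u=-(I+E_{k+1})u_{k+1}$ we obtain

$$\epsilon_{k+1}=\frac{\epsilon_k}{1+T_k^2},\qquad T_{k+1}=\frac{1+\epsilon_{k+1}}{T_k},\qquad r_{k+1}=\frac{\epsilon_{k+1}}{\sqrt{1+T_k^2}} .$$

Since $T_kT_{k+1}\ge1$, we have $\epsilon_{k+2}\le\epsilon_k/4$. Also $T_{k+2}/T_k=(1+\epsilon_{k+2})/(1+\epsilon_{k+1})$. Hence $\log(T_{2k}/T_0)$ converges uniformly in $T_0$ to a bounded continuous function.

By the intermediate value theorem, some $T_0$ gives $T_{2k}\to1$, and then $T_k\to1$. For this choice $\epsilon_{k+1}/\epsilon_k\to\frac12$ and $r_k=2^{-(1+o(1))k}$. Multiplying the ratios gives the result. Both multiplier estimates vanish identically. □

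## 6 Concluding Remarks

Under A1–A3, C1 and C2, Theorems 4.1 and 4.2 give a full Hessian SQP method with positive definite BFGS matrices that is locally and Q-superlinearly convergent from any positive definite initial matrix. It uses one gradient evaluation per iteration and no estimate of the threshold. Theorem 5.1 shows that a change in the original rule is necessary for this conclusion. For the original rule itself, Theorem 4.3 replaces the R-superlinear conclusion by an explicit rate, whose leading constant depends only on the number of degrees of freedom.

Several points remain open. All our results concern unit steps; we have not analyzed a line search or tested Rule F numerically. The three theorems of Section 4 use C1, whereas the R-superlinear theorem of [5] allows any convergent multiplier estimate. Finally, Proposition 5.2 shows that the constant in Theorem 4.3(i) is within a factor of two of the best possible when $p=2$, but we have not determined the best constant.
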